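# 有界迹类核的系数正则化在线分类：无需正定性的近最优代价

Claude

*Autonomous unpublished manuscript*

**摘要：** 本文研究系数正则化在线分类的中心选取问题，核函数有界，可以不定、不对称。对迹类核，所给筛选算法以高概率用 Õ(δ⁻²) 次核函数求值选出 Õ(δ⁻¹) 个中心，算子逼近误差为 O(δ)。借助无标签样本，所得在线分类器对凸 Lipschitz 损失达到 Mercer 核情形与容量无关的误差界。在黑箱模型和固定精度下，其最坏情形代价在相差对数因子的意义下最优。

**关键词：** 在线分类；系数正则化；不定核；中心选取

# Coefficient Regularized Online Classification with Bounded Trace Class Kernels: Nearly Optimal Cost without Positive Definiteness

**Abstract:** We study how to choose the centres of a coefficient regularized classifier when the kernel is bounded but possibly indefinite or nonsymmetric. We give an adaptive screening algorithm that requires nothing of the singular functions. If the integral operator is trace class, then with high probability it selects $\tilde O(1/\delta)$ centres with $\tilde O(1/\delta^2)$ kernel evaluations and approximates the operator within $O(\delta)$. These are the capacity independent orders of the Nyström method for Mercer kernels. For convex Lipschitz losses, an averaged online algorithm on these centres attains the capacity independent error bound of online learning with the absolute value of the kernel. It uses $T$ labelled samples, $\tilde O(T^2)$ unlabelled samples and $\tilde O(T^2)$ evaluations. When points are accessible only through kernel values, we prove that at fixed accuracy the numbers of centres, evaluations and drawn points are all worst case optimal up to logarithms, and that adaptivity is necessary.

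**Key words:** Classification algorithm; online learning; coefficient regularization; indefinite kernel; error analysis

## 0 Introduction

Support vector machines require a positive semidefinite kernel, and many useful measures of similarity lack this property. Coefficient regularization [1] avoids the requirement by penalizing the coefficients of a kernel expansion. This paper determines what the extra freedom costs.

Let $X$ be a separable metric space and $\rho$ a distribution on $X\times\{1,-1\}$ with marginal $\mu$. Centres are drawn from a distribution $\nu$ on a separable metric space $U$; the main case is $U=X$, $\nu=\mu$. A *kernel* is any measurable function $K:X\times U\to[-1,1]$. Its integral operator $L:L^2(\nu)\to L^2(\mu)$ is
$$Lg(x)=\int K(x,u)g(u)\,d\nu(u).$$
The singular values $\sigma_j$ of $L$ satisfy $\sum\sigma_j^2\le1$. We call $K$ *trace class* if $\sum\sigma_j<\infty$. Every difference of two bounded Mercer kernels is trace class.

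For a convex loss $\phi$, put $\mathcal E(f)=\int\phi(yf(x))\,d\rho$. Given centres $u_1,\dots,u_m$, the coefficient regularized scheme minimizes
$$\mathcal E(f_\alpha)+\frac\lambda2|\alpha|^2,\qquad f_\alpha=\sum_j\alpha_jK(\cdot,u_j).\tag{0.1}$$
Following Ying and Zhou [2], Tian and Sheng [3] studied stochastic gradient descent for (0.1). They assume a Mercer kernel, although their update makes sense for every kernel. They take the centres as given. The cost of a step and their error bound both grow with $m$, so it matters how few centres suffice and how they can be found.

For a Mercer kernel, $\tilde O(1/\delta)$ random centres and $\tilde O(\delta^{-2})$ evaluations approximate $L$ within $\delta$; here $\tilde O$ hides logarithmic factors. See [4] for regression, [5] for Lipschitz losses, and [6] for lower bounds on evaluations. For a general kernel, the analysis of random centres [7, 8] requires $\tilde O(\delta^{-2})$ of them, and a square array of this size has $\tilde O(\delta^{-4})$ entries.

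Bach [8] showed that fewer centres suffice if they are drawn according to ridge leverage scores, which depend on the unknown operator. The fast algorithms for such scores [9, 10, 11] use positive semidefiniteness. The guarantees for general kernels in [12, 13] assume that the singular functions are uniformly spread out. The analysis of indefinite matrices in [14] uses sketches that read the whole matrix.

We show that the Mercer orders hold for every trace class kernel. From [9, 10] we take leverage sampling, recursive estimation of the scores and the gradual lowering of the ridge parameter. The new ingredient is a pointwise bound on the ridge residual of an arbitrary kernel (Lemma 2). It allows sampled inputs and sampled centres to score each other, so that most candidates are rejected after very few evaluations.

## 1 Results

Throughout, $c$ denotes a positive absolute constant, and a scalar added to an operator means that multiple of the identity. We write $E\approx F$ when $\frac12F\preceq E\preceq\frac32F$. Put $K_u=K(\cdot,u)$, $K^x=K(x,\cdot)$ and $C=LL^*$.

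**Definition 1.** For $\delta=2^{-J}$ with an integer $J\ge1$, the *truncated trace norm* and the *effective dimension* are
$$S=1+\sum_j\min\{\sigma_j,\sigma_j^2/\delta\},\qquad N=1+\sum_j\min\{1,\sigma_j^2/\delta^2\}.$$
Termwise comparison gives $S\le N\le S/\delta$ and $S\le1+\sum\sigma_j$.

**Definition 2 (screening algorithm).** Fix $\gamma\in(0,1)$ and a number of rounds $q$ with $J\le q\le2J-1$. Let $\omega=\log(2/(\delta\gamma))$ and $\Lambda=\lceil c_0^2\omega^3\rceil$, where $c_0$ is a large absolute constant. Set
$$\delta_l=2^{-\min\{l,J\}},\qquad l'=\min\{l,2J-l\},\qquad M_l=\Lambda\delta_l^{-2},$$
so that $2^{l+l'}=\delta_l^{-2}$. Start with $\pi_0=1$ on $X$ and on $U$, regarded as disjoint sets. Round $l=1,\dots,q$ has three steps.

1. Draw $M_l$ candidates from $\mu$ and $M_l$ from $\nu$, each with an independent uniform mark $\xi\in[0,1]$. Keep an input $x$ if $\xi\le\pi_{l'-1}(x)$, with weight $1/(M_l\pi_{l'-1}(x))$. Keep a centre $u$ if $\xi\le\pi_{l-1}(u)$, with weight $1/(M_l\pi_{l-1}(u))$.

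2. For the kept inputs $x_i$ with weights $a_i$ and the kept centres $u_j$ with weights $b_j$, evaluate $A_l=(\sqrt{a_ib_j}\,K(x_i,u_j))_{ij}$. Define
$$\Phi_l(x)=(\sqrt{b_j}\,K(x,u_j))_j,\qquad\Psi_l(u)=(\sqrt{a_i}\,K(x_i,u))_i.$$

3. Define
$$\hat e_l(u)=\delta_l^2\Psi_l(u)^\top(A_lA_l^\top+\delta_l^2)^{-1}\Psi_l(u),\qquad \hat e_l(x)=\delta_l^2\Phi_l(x)^\top(A_l^\top A_l+\delta_l^2)^{-1}\Phi_l(x),$$
$$\pi_l=\min\{\pi_{l-1},\max\{\pi_{l-1}/2,\,4\hat e_l\}\}.\tag{1.1}$$

In step 1, the values $\pi_1,\pi_2,\dots$ at a candidate are computed in order, and the candidate is dropped as soon as one falls below its mark. This is valid because $\pi_l\le\pi_{l-1}$. Note also that $\pi_l\ge2^{-l}$. The output consists of the $m$ weighted centres of round $q$ and of $A=A_q$, $\Phi=\Phi_q$, $\Psi=\Psi_q$.

**Theorem 1.** Let $|K|\le1$ and $\bar S=\max\{S,2^q\delta^2N\}$. The algorithm draws at most $c\omega^4/\delta^2$ points. With probability at least $1-\gamma$ the following statements hold.

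(1) It makes at most $c\omega^8\bar S^2/\delta^2$ kernel evaluations. Its last round keeps $m\le c\omega^3\bar S/(2^q\delta^2)$ centres and at most $c\omega^32^q\bar S$ inputs.

(2) With $\hat C=\sum_jb_jK_{u_j}\otimes K_{u_j}$ on $L^2(\mu)$ and $G=\int\Phi\Phi^\top d\mu$,
$$\hat C+\delta^2\approx C+\delta^2,\qquad A^\top A+\delta^2\approx G+\delta^2.\tag{1.2}$$

(3) The operator $\hat L$ with kernel $\Phi(x)^\top A^\top(AA^\top+\delta^2)^{-1}\Psi(u)$ satisfies $\|L-\hat L\|\le3\delta$.

Theorem 1 is proved in Section 4. Two choices of $q$ are of interest, and both have $\bar S=S$.

- The choice $q=J$ needs no information on the spectrum and gives $m=\tilde O(S/\delta)$.
- If $S/N$ is known, the largest allowed $q$ with $2^q\le S/(\delta^2N)$ gives $m=\tilde O(N)$. This is the number that exact leverage scores give in [8].

For learning, let $H_{|K|}$ be the range of $C^{1/4}$, with norm
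$$\|f\|_{|K|}=\min\{\|g\|_\mu:f=C^{1/4}g\}.$$
For a Mercer kernel and $\nu=\mu$, this is the reproducing kernel Hilbert space viewed in $L^2(\mu)$. For a symmetric indefinite kernel, it is the space obtained by replacing the eigenvalues of $L$ by their absolute values.

From now on put $f_\alpha=\alpha^\top\Phi$ and $P=(A^\top A+\delta^2)^{1/2}$. We replace $|\alpha|^2$ in (0.1) by $\alpha^\top P\alpha$, a regularized form of the eigenvalue flipping used with indefinite kernels [15]. For fresh independent samples $(x_t,y_t)$, the online algorithm is
$$\alpha_1=0,\qquad\alpha_{t+1}=\alpha_t-\frac2{\lambda(t+1)}\Big(\lambda\alpha_t+\phi_-'(y_tf_{\alpha_t}(x_t))\,y_tP^{-1}\Phi(x_t)\Big),\tag{1.3}$$
where $\phi'_-$ is the left derivative. Its output is $\bar\alpha=\frac2{T(T+1)}\sum_{t=1}^Tt\alpha_t$.

**Theorem 2.** Let $|K|\le1$, let $\phi$ be convex and 1-Lipschitz, and take $\gamma=\delta^4/9$. For every $\rho$, $T\ge1$ and $\lambda>0$,
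$$\mathbb E\,\mathcal E(f_{\bar\alpha})\le\inf_{f\in H_{|K|}}\big\{\mathcal E(f)+\lambda\|f\|_{|K|}^2\big\}+\frac1\lambda\Big(4\delta+\frac{16S}T\Big).\tag{1.4}$$

Theorem 2 is proved in Section 5, where we also derive learning rates.

**Definition 3.** A *black box learner* draws at most $M$ labelled points from $\rho$ and sees them only through their labels and kernel values. It evaluates $K$ on at most $Q$ pairs of them, possibly adaptively and at random. It outputs at most $m$ of them as centres, together with any rule that predicts a label from $(K(x,u_j))_j$.

**Theorem 3.** Let $1\le S_1\le B^2$ and $S_1B^2\ge400$, and let $\phi(t)=(1-t)_+$. There are a symmetric kernel on a finite set and a family of distributions with $\nu=\mu$, each satisfying
$$\sum_j\sigma_j\le S_1,\qquad\inf_{\|f\|_{|K|}\le B}\mathcal E(f)\le0.1,\tag{1.5}$$
with the following property. Every black box learner whose expected misclassification error is at most $1/4$ on each member has
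$$m\ge cS_1B^2,\qquad Q\ge cS_1^2B^4,\qquad M\ge cB^4.\tag{1.6}$$
If the indices of its centres are fixed in advance, then $m\ge cB^4$. If its evaluated pairs are fixed in advance, then $Q\ge cS_1B^6$.

Theorem 3 is proved in Section 6. Our algorithm attains all three bounds (1.6) at once, up to logarithms.

## 2 Bounding the Residual Kernel

We use the ridge identity, valid for a bounded operator $D$, a vector $z$ and $t>0$:
$$\min_g\{\|z-Dg\|^2+t\|g\|^2\}=t\langle z,(DD^*+t)^{-1}z\rangle.\tag{2.1}$$
The minimum is attained at $g=D^*(DD^*+t)^{-1}z$.

The quantities that $\hat e_l$ estimates are
$$e_l(u)=\delta_l^2\langle K_u,(LL^*+\delta_l^2)^{-1}K_u\rangle_\mu,\qquad e_l(x)=\delta_l^2\langle K^x,(L^*L+\delta_l^2)^{-1}K^x\rangle_\nu.$$
They are at most 1 and nonincreasing in $l$, while $e_l/\delta_l^2$ is nondecreasing. On both spaces define
$$s_0=1,\qquad s_l=\max\{s_{l-1}/2,\,e_l\}.$$
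Then $s_l$ is nonincreasing, and $2^ls_l$ is nondecreasing and at least 1.

**Lemma 1.** For $l\le q$, the integral of $s_l$ over either space is at most $5\cdot2^{-l}\bar S$.

**Proof.** On either space,
$$\int e_k=\sum_j\frac{\delta_k^2\sigma_j^2}{\sigma_j^2+\delta_k^2}\le\sum_j\min\{\delta_k^2,\sigma_j^2\}.$$
For $l\le J$ we have $2^ls_l\le1+\sum_{k=1}^Je_k/\delta_k$. Summing geometric series gives
$$\sum_{k=1}^J\min\{\delta_k,\sigma^2/\delta_k\}\le4\min\{\sigma,\sigma^2/\delta\}.$$
Hence $\int s_l\le4\cdot2^{-l}S$. For $l>J$, use $s_l\le2^{J-l}s_J+e_J$ and $\int e_J\le\delta^2N\le2^{-l}\bar S$. ∎

Let $g_{l,u}=L^*(C+\delta_l^2)^{-1}K_u$, and define the residual kernel at every pair of points by
$$\Delta_l(x,u)=K(x,u)-\langle K^x,g_{l,u}\rangle_\nu.$$
Since $L^*(LL^*+t)^{-1}=(L^*L+t)^{-1}L^*$, exchanging the roles of $X$ and $U$ gives the same residual. The entries of a positive semidefinite kernel are controlled by its diagonal. The next lemma takes the place of that fact.

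**Lemma 2.** For $1\le l\le q$ and all $x,u$,
$$\Delta_l(x,u)^2\le(J+2)^2\,s_{l'}(x)s_l(u)/\delta_l^2.\tag{2.2}$$

**Proof.** Since $\|L^*(C+1)^{-1}\|\le1/2$, we have $|\Delta_0|\le3/2$. For $1\le k\le J$, the resolvent identity gives
$$\Delta_{k-1}-\Delta_k=3\delta_k^2\big\langle(L^*L+\delta_k^2)^{-1/2}K^x,\ L^*(C+4\delta_k^2)^{-1}(C+\delta_k^2)^{-1/2}K_u\big\rangle_\nu.$$
As $\|L^*(C+4\delta_k^2)^{-1}\|\le1/(4\delta_k)$, it follows that
$$|\Delta_{k-1}-\Delta_k|^2\le e_k(x)e_k(u)/\delta_k^2.\tag{2.3}$$
Put
$$Z=s_{l'}(x)s_l(u)/\delta_l^2=2^{l'}s_{l'}(x)\cdot2^ls_l(u)\ge1.$$
If $k\le l'$, the right side of (2.3) is at most $2^ks_k(x)\cdot2^ks_k(u)\le Z$. If $l'<k\le\min\{l,J\}$, it is again at most $Z$, because $e_k(x)\le s_{l'}(x)$ and $e_k(u)/\delta_k^2\le e_l(u)/\delta_l^2$. Since $\Delta_l=\Delta_{\min\{l,J\}}$, telescoping gives $|\Delta_l|\le(J+2)\sqrt Z$. ∎

## 3 Estimating the Residuals from Samples

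Put $\kappa=5(J+2)^2$ and $\zeta=e^{-c_0\omega}$. We have $\omega>1$, $J+2\le3\omega$ and $\delta^{-1},\gamma^{-1}\le e^\omega$. So for a large enough absolute constant $c_0$,
$$16J\zeta\le\delta^4,\qquad24\delta^{-4}e^{-\Lambda/(35\kappa)}\le\zeta^2,\qquad24J^2\Lambda\delta^{-2}\zeta+8J^2e^{-\Lambda/3}\le\gamma.\tag{3.1}$$

We need the following case of the intrinsic dimension Bernstein inequality [16, Theorem 7.7.1]. Let $Y_i$ be independent centred self-adjoint random matrices with $\|Y_i\|\le b$. Suppose $\sum\mathbb EY_i^2\preceq W$, where $\|W\|\le b$ and $\operatorname{tr}W\le bV$. Then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>\tfrac14\Big)\le8(V+1)e^{-1/(35b)}.\tag{3.2}$$
To get this form, add a rank one term to $W$ to make its norm equal to $b$, and treat both tails. The bound is trivial for $b>1/35$. It extends to separable Hilbert spaces by compressing to increasing finite dimensional subspaces.

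In this section we condition on the rounds before $l$. Let $\hat\mu$ and $\hat\nu$ be the weighted measures on the points kept in round $l$. They are conditionally independent, and each has total mass at most $\delta^{-2}$.

**Lemma 3.** Let $v$ map $X$ measurably into a separable Hilbert space, with $\|v\|^2\le2\delta^{-4}$, and put $\Sigma=\int v\otimes v\,d\mu$. Suppose that
$$\langle v,(\Sigma+1)^{-1}v\rangle\le\kappa\pi_{l'-1}/\delta_l^2$$
outside a set $\mathcal B$ of measure at most $2J\zeta$. Then with probability at least $1-\zeta^2$, either some candidate lies in $\mathcal B$ or
$$\int v\otimes v\,d\hat\mu+1\approx\Sigma+1.$$
The same holds on $U$, with $\nu,\hat\nu,\pi_{l-1}$.

**Proof.** Put $z=(\Sigma+1)^{-1/2}v$. Associate with each candidate $x$ the operator $z(x)\otimes z(x)/(M_l\pi_{l'-1}(x))$ if $x$ is kept and lies outside $\mathcal B$, and zero otherwise. These operators are independent and positive, with norm at most $b=\kappa/\Lambda$.

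Their sum has mean $H=\int_{X\setminus\mathcal B}z\otimes z\,d\mu\preceq1$, and $\operatorname{tr}H\le2\delta^{-4}$. The sum of their variances is at most $bH$. By (3.2) and (3.1), their sum is within $1/4$ of $H$ with probability at least $1-\zeta^2$. Moreover,
$$\Big\|\int_{\mathcal B}z\otimes z\,d\mu\Big\|\le4J\zeta\delta^{-4}\le\tfrac14.$$
If no candidate lies in $\mathcal B$, we conclude that $\|\int z\otimes z\,d(\hat\mu-\mu)\|\le1/2$, which is the claim. ∎

Let $(H_l)$ be the statement that
$$s_k\le\pi_k\le24s_k$$
holds on $U$ for all $k\le l$, and on $X$ for all $k\le\min\{l,J\}$, outside one set of measure at most $l\zeta$ in each space. Clearly $(H_0)$ holds.

**Lemma 4.** Assume $(H_{l-1})$. With probability at least $1-12J\Lambda\delta^{-2}\zeta$, statement $(H_l)$ holds,
$$\int K_u\otimes K_u\,d\hat\nu+\delta_l^2\approx C+\delta_l^2,\qquad A_lA_l^\top+\delta_l^2\approx\int\Psi_l\Psi_l^\top d\nu+\delta_l^2,\tag{3.3}$$
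and for all $g\in L^2(\nu)$ and all $\alpha$,
$$\|Lg-\alpha^\top\Phi_l\|_{\hat\mu}^2+\delta_l^2(\|g\|_\nu^2+|\alpha|^2)\approx\|Lg-\alpha^\top\Phi_l\|_\mu^2+\delta_l^2(\|g\|_\nu^2+|\alpha|^2).\tag{3.4}$$

**Proof.** *Step 1: replacing $\mu$ by $\hat\mu$.* Fix $u$ and put $\eta=s_l(u)/4$. We apply Lemma 3 to
$$v(x)=(K(x,u)/\sqrt\eta,\ K^x/\delta_l)\in\mathbb R\oplus L^2(\nu),$$
for which $\|v\|^2\le5\delta^{-2}\le2\delta^{-4}$. At the vector $(t\sqrt\eta,-\delta_lg)$, the quadratic form of $\Sigma+1$ equals
$$\|tK_u-Lg\|_\mu^2+\eta t^2+\delta_l^2\|g\|_\nu^2.$$
Write $g=tg_{l,u}+h$. By (2.1), this form equals
$$t^2(e_l(u)+\eta)+\|Lh\|_\mu^2+\delta_l^2\|h\|_\nu^2.$$
The inner product of the same vector with $v(x)$ is $t\Delta_l(x,u)-Lh(x)$. Maximizing the ratio of its square to the form, and using Lemma 2, we get
$$\langle v(x),(\Sigma+1)^{-1}v(x)\rangle=\frac{\Delta_l(x,u)^2}{e_l(u)+\eta}+\frac{e_l(x)}{\delta_l^2}\le\frac{\kappa s_{l'}(x)}{\delta_l^2}.$$
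Outside the exceptional set of $(H_{l-1})$ we have $s_{l'}\le\pi_{l'-1}$, so Lemma 3 applies with this set, which does not depend on $u$.

Evaluate its conclusion at $t=1$, first for all $g$ and then for $g=g_{l,u}$. Since $\|\Delta_l(\cdot,u)\|_\mu^2\le e_l(u)$, we obtain
$$\tilde e(u):=\min_g\{\|K_u-Lg\|_{\hat\mu}^2+\delta_l^2\|g\|_\nu^2\}\ge\tfrac12e_l(u)-\tfrac18s_l(u),\tag{3.5}$$
$$\min_g\{\|K_u-Lg\|_\mu^2+\|K_u-Lg\|_{\hat\mu}^2+\delta_l^2\|g\|_\nu^2\}\le\tfrac52e_l(u)+\tfrac18s_l(u)\le3s_l(u).\tag{3.6}$$
Some candidate input lies in the exceptional set with probability at most $2JM_l\zeta$. Apply Fubini's theorem and Markov's inequality to the remaining failure probability $\zeta^2$. Except with probability $2JM_l\zeta+\zeta$, both (3.5) and (3.6) hold outside a set of $\nu$-measure at most $\zeta$. We add this set to the exceptional set in $U$.

*Step 2: replacing $\nu$ by $\hat\nu$.* Condition also on the candidate inputs and their marks. Apply Lemma 3 on $U$ to $v(u)=(K_u,\Psi_l(u))/\delta_l$, whose squared norm is at most $2\delta^{-4}$. By (2.1) and (3.6),
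$$\langle v,(\Sigma+1)^{-1}v\rangle\le3s_l/\delta_l^2\le\kappa\pi_{l-1}/\delta_l^2$$
outside the enlarged exceptional set. So the operator comparison of Lemma 3 holds except with probability $2JM_l\zeta+\zeta^2$. Compressing it to each of the two summands gives (3.3).

Inverting the second relation in (3.3) and using (2.1) gives $\frac23\tilde e\le\hat e_l\le2\tilde e$. Hence, outside the exceptional set,
$$\tfrac13e_l-\tfrac1{12}s_l\le\hat e_l\le6s_l.$$
If $s_l=e_l$, then $4\hat e_l\ge s_l$. Otherwise $s_l=s_{l-1}/2\le\pi_{l-1}/2$. Since also $\pi_{l-1}\ge s_l$, formula (1.1) gives $\pi_l\ge s_l$ in both cases. In the other direction, $\pi_l\le\max\{12s_{l-1},24s_l\}=24s_l$. This proves $(H_l)$ on $U$.

*Step 3: exchanging the spaces.* Repeat Steps 1 and 2 with $(X,s_{l'},\pi_{l'-1})$ and $(U,s_l,\pi_{l-1})$ exchanged. This is allowed because (2.2) is symmetric in them. The operator comparison for $v(x)=(K^x,\Phi_l(x))/\delta_l$ is (3.4). When $l\le J$ we have $l'=l$, so the end of Step 2 gives $(H_l)$ on $X$. When $l>J$, nothing new is required on $X$.

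The total failure probability is at most $2(4JM_l\zeta+2\zeta)\le12J\Lambda\delta^{-2}\zeta$. ∎

## 4 General Approximation Results

**Proof of Theorem 1.** We first count evaluations. Assume $(H_{l-1})$. In round $l$, consider the candidates with $\xi\le\pi_{k-1}$, where $1\le k\le l$ for centres and $1\le k\le l'$ for inputs. By Lemma 1 and (3.1),
$$\int\pi_{k-1}\le240\cdot2^{-k}\bar S+2J\zeta\le242\cdot2^{-k}\bar S.$$
Their number is therefore binomial with mean at most
$$\beta_{lk}=242\Lambda\bar S\,2^{l+l'-k},$$
and $\beta_{lk}\ge\Lambda$. By Chernoff's inequality, it exceeds $2\beta_{lk}$ with probability at most $e^{-\Lambda/3}$. There are at most $8J^2$ such counts. By induction and (3.1), with probability at least $1-\gamma$ all the counts obey these bounds and the conclusions of Lemma 4 hold in every round.

On this event, round $l$ keeps at most $c\Lambda\bar S2^{l'}$ centres and $c\Lambda\bar S2^l$ inputs. So $A_l$ has at most $c\Lambda^2\bar S^2/\delta^2$ entries.

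Computing $\pi_k$ from $\pi_{k-1}$ at one candidate costs at most $c\Lambda\bar S2^k$ evaluations. In round $l$ this is done for at most $4\beta_{lk}$ candidates. The factors $2^k$ cancel, and the cost is again at most $c\Lambda^2\bar S^2/\delta^2$. Summing over $k$ and $l$ proves (1). The number of draws is $2\sum M_l\le4J\Lambda/\delta^2$.

Statement (2) follows from (3.3), and from (3.4) with $g=0$.

For (3), fix $g$. Let $Dg=\int\Psi g\,d\nu=(\sqrt{a_i}\,Lg(x_i))_i$ and $\alpha=A^\top(AA^\top+\delta^2)^{-1}Dg$, so that $\hat Lg=\alpha^\top\Phi$. By (2.1) and (3.3),
$$\begin{aligned}\|Lg-\hat Lg\|_{\hat\mu}^2+\delta^2|\alpha|^2&=\delta^2\langle Dg,(AA^\top+\delta^2)^{-1}Dg\rangle\\&\le2\delta^2\langle Dg,(DD^*+\delta^2)^{-1}Dg\rangle\le2\delta^2\|g\|_\nu^2.\end{aligned}$$
Now (3.4) gives $\|Lg-\hat Lg\|_\mu^2\le6\delta^2\|g\|_\nu^2$. ∎

The theorem also applies to finite matrices.

**Corollary 1.** Let $H$ be a real $n\times n$ matrix with entries in $[-1,1]$ and trace norm at most $S_1n$, where $S_1\ge1$. With probability at least $1-\gamma$, one reads at most $c\omega^4S_1n/\delta$ entries and obtains $\hat H$ with $\|H-\hat H\|\le3\delta n$ in the spectral norm.

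**Proof.** Take $\mu,\nu$ uniform and $q=J$, so that $L=H/n$. No entry needs to be read twice, so the screening reads at most
$$\min\{n^2,\ c\omega^8S_1^2/\delta^2\}\le c\omega^4S_1n/\delta$$
entries. Forming $\hat H$ requires only the kept rows and columns. ∎

## 5 Error Bounds and Learning Rates

**Proof of Theorem 2.** Condition on the screening. Put
$$\|\alpha\|_P^2=\alpha^\top P\alpha,\qquad F(\alpha)=\mathcal E(f_\alpha)+\tfrac\lambda2\|\alpha\|_P^2,\qquad\Gamma=\operatorname{tr}(P^{-1}G).$$
In this norm, (1.3) is stochastic subgradient descent for the $\lambda$-strongly convex function $F$. We use the averaging argument of [17].

The loss term in the bracket of (1.3) has second moment at most $\Gamma$. So does $\lambda\alpha_t$, which is a convex combination of zero and the negatives of earlier loss terms. The whole bracket thus has second moment at most $4\Gamma$. For any $\alpha$, put $d_t=\mathbb E\|\alpha_t-\alpha\|_P^2$. Expanding $d_{t+1}$ gives
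$$\mathbb EF(\alpha_t)-F(\alpha)\le\frac\lambda4\big((t-1)d_t-(t+1)d_{t+1}\big)+\frac{4\Gamma}{\lambda(t+1)}.$$
Multiply by $t$, sum, and use convexity to get
$$\mathbb E\,\mathcal E(f_{\bar\alpha})\le F(\alpha)+8\Gamma/(\lambda T).\tag{5.1}$$

Fix $f\in H_{|K|}$ and put $B=\|f\|_{|K|}$. Suppose first that (1.2) holds. The square root is operator monotone, so $C^{1/2}\preceq\sqrt2(\hat C+\delta^2)^{1/2}$. Therefore $f=(\hat C+\delta^2)^{1/4}h$ with $\|h\|_\mu^2\le\sqrt2B^2$.

Let $W\alpha=f_\alpha$, so that $\hat C=WW^*$ and $G=W^*W$. Choose $\alpha=W^*(\hat C+\delta^2)^{-1}f$. Then
$$\|f-f_\alpha\|_\mu=\delta^2\|(\hat C+\delta^2)^{-3/4}h\|_\mu\le2^{1/4}B\sqrt\delta\le\lambda B^2/8+3\delta/\lambda,$$
$$\|\alpha\|_P^2\le\sqrt{3/2}\ \alpha^\top(G+\delta^2)^{1/2}\alpha=\sqrt{3/2}\,\langle h,\hat C(\hat C+\delta^2)^{-1}h\rangle\le\sqrt3B^2.$$
Since $\phi$ is 1-Lipschitz and $1/8+\sqrt3/2<1$, we get
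$$F(\alpha)\le\mathcal E(f)+\lambda B^2+3\delta/\lambda.$$
Using (1.2) and operator monotonicity twice more,
$$\Gamma\le\sqrt2\operatorname{tr}G(G+\delta^2)^{-1/2}=\sqrt2\operatorname{tr}\hat C(\hat C+\delta^2)^{-1/2}\le2\operatorname{tr}\hat C(C+\delta^2)^{-1/2}.$$
The choice of weights gives $\mathbb E\hat C=C$. The last expression is nonnegative on every outcome, and its expectation is $2\sum\sigma_j^2(\sigma_j^2+\delta^2)^{-1/2}\le2S$.

If (1.2) fails, take $\alpha=0$ in (5.1). Since $\|f\|_\mu\le B$,
$$F(0)\le\mathcal E(f)+B\le\mathcal E(f)+\lambda B^2+1/(4\lambda).$$
Also $\Gamma\le\sum_jb_j/\delta\le\delta^{-3}$. This event therefore adds at most $\gamma(1/4+8\delta^{-3})/\lambda\le\delta/\lambda$. Taking expectations in (5.1) proves (1.4). ∎

Let $R$ denote the misclassification error and $f_c$ the Bayes rule. For the hinge loss, Zhang's inequality [18] states that $R(\operatorname{sgn}f)-R(f_c)\le\mathcal E(f)-\mathcal E(f_c)$.

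**Corollary 2.** In Theorem 2, let $\sum\sigma_j\le S_1$ with $S_1\ge1$, and let $T\ge4S_1$. Take $q=J$ and $\delta\in(S_1/T,2S_1/T]$. The method uses $T$ labelled and $\tilde O(T^2/S_1^2)$ unlabelled points. With probability at least $1-\gamma$, it uses $\tilde O(T)$ centres and $\tilde O(T^2)$ evaluations in all.

(1) For $B>0$ and $\lambda=\sqrt{40S_1/T}/B$,
$$\mathbb E\,\mathcal E(f_{\bar\alpha})\le\inf_{\|f\|_{|K|}\le B}\mathcal E(f)+13B\sqrt{S_1/T}.$$

(2) Let $\phi$ be the hinge loss, and suppose that for some $0<\beta\le1$,
$$\inf_f\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_{|K|}^2\}=O(\lambda^\beta).$$
Then $\lambda=T^{-1/(1+\beta)}$ gives
$$\mathbb ER(\operatorname{sgn}f_{\bar\alpha})-R(f_c)=O(T^{-\beta/(1+\beta)}).$$

**Proof.** We have $S\le2S_1$, so the last term of (1.4) is at most $40S_1/(\lambda T)$. Substitute $\lambda$, and use Zhang's inequality for (2). The costs follow from Theorem 1, since (1.3) takes $mT$ further evaluations. ∎

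For Mercer kernels, these orders are known for averaged gradient descent in the reproducing kernel space (see [17]). Corollary 2 extends them to all trace class kernels with the same order of evaluations. For comparison, [3] states exponents arbitrarily close to $\beta/(2(1+\beta))$ for the last iterate, under an approximation condition on a fixed set of centres.

Under (1.5), a large enough $T$ of order $S_1B^2$ gives expected misclassification error at most $0.2$. Stopping the algorithm if it exceeds its budget adds at most $\gamma<0.01$. Hence the three bounds (1.6) are attained up to logarithms.

## 6 Lower Bounds

We hide a problem of learning from partially observed attributes [19] among rare centres.

**Proof of Theorem 3.** Put $d=\lfloor S_1B^2\rfloor$, $p=1/(64B^4)$ and $\tau=10/\sqrt d$. Then $dp\le1/64$ and $\tau\le1/2$. Let
$$X=U=\{1,-1\}^d\cup\{1,\dots,d\}.$$
We call $1,\dots,d$ the rare points. Set $K(x,j)=K(j,x)=x_j$ for $x$ in the cube and $j$ rare, and $K=0$ otherwise.

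For $w\in\{1,-1\}^d$, define $\rho_w$ as follows. The label $y$ is uniform. Given $y$, each rare point has probability $p$. With the remaining probability, the point lies in the cube and has independent coordinates with means $\tau yw_j$.

*Verification of (1.5).* The operator $L$ consists of two mutually adjoint off-diagonal blocks. The squared singular values of one block are the eigenvalues of
$$p(1-dp)\big((1-\tau^2)+\tau^2ww^\top\big).$$
The largest singular value lies in $[9\sqrt p,11\sqrt p]$, and the others are at most $\sqrt p$. Hence $\sum\sigma_j\le2(d+10)\sqrt p\le S_1$.

Let $f(x)=\langle w,x\rangle/(\tau d)$ on the cube and $f=0$ elsewhere. On the cube, $yf$ has conditional mean 1 and variance at most $0.01$. So $\mathcal E(f)\le0.05+dp\le0.1$. The function $f$ is an eigenfunction of $C$ for its largest eigenvalue, which gives
$$\|f\|_{|K|}^2\le1.01/(9\sqrt p)\le B^2.$$

*Information available to the learner.* Choose $w$ uniformly at random. For every drawn point, we tell the learner whether it lies in the cube and, if not, which rare point it is. This information and the labels are independent of $w$.

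An evaluation reveals at most one coordinate $x_j$, which multiplies the likelihood by a constant times $1+\tau w_jyx_j$. So the posterior of $w$ is always a product measure. Its mean $\theta_j$ in coordinate $j$ is a martingale starting at zero. When a new value $b=yx_j$ is revealed, $\theta_j$ changes by
$$\frac{\tau b(1-\theta_j^2)}{1+\tau b\theta_j},$$
which is at most $2\tau$ in absolute value.

Let $Q'$ count the evaluations that involve a rare point, and let $\mathcal J$ be the set of rare points among the centres. Orthogonality of martingale increments gives, at the end of training,
$$\Theta:=\mathbb E\sum_{j\in\mathcal J}\theta_j^2\le\min\{\mathbb E|\mathcal J|,\ 4\tau^2\,\mathbb EQ'\}.\tag{6.1}$$

*Error on a new point.* For a new point in the cube, the rule sees only the coordinates in $\mathcal J$. Given the training history and $y$, these are independent with means $\tau y\theta_j$. Each of the two laws has Kullback–Leibler divergence at most $\tau^2\sum_{j\in\mathcal J}\theta_j^2$ from the uniform law. By Pinsker's inequality, their total variation distance is at most $(2\tau^2\sum_{j\in\mathcal J}\theta_j^2)^{1/2}$. By Jensen's inequality, the expected error is at least
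$$\tfrac{63}{128}\big(1-\sqrt{2\tau^2\Theta}\big).$$
An error of at most $1/4$ therefore forces $\Theta\ge d/1000$.

Now use (6.1). The inequalities $|\mathcal J|\le m$, $Q'\le Q$ and $\mathbb E|\mathcal J|\le Mdp$ give (1.6). If the indices of the centres are fixed in advance, then $\mathbb E|\mathcal J|\le mdp$, so $m\ge c/p$. If the pairs are fixed in advance, then $\mathbb EQ'\le2dpQ$, so $Q\ge cd/p$. ∎

## 7 Conclusion

For bounded trace class kernels, coefficient regularized online classification attains the capacity independent error bound of the Mercer theory, with the same numbers of centres and kernel evaluations up to logarithms. The price of indefiniteness is a larger pool of unlabelled candidates, which must be screened adaptively.

For bounded trace norm and a comparison function of norm $B$, screening needs $\tilde O(B^2)$ centres and $\tilde O(B^4)$ evaluations at fixed accuracy. In the worst case, unscreened random centres must number $\Omega(B^4)$, and nonadaptive methods need $\Omega(B^6)$ evaluations.

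The lower bounds are worst case statements at fixed accuracy in the black box model. We have not determined the optimal dependence on the accuracy or the optimal powers of the logarithms.
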